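# Screening-Off by Random Samples of Independent Causes: A Stickiness Theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A set of causes can screen-off two effects although a larger set does not, and Sober and Steel have argued that screening-off by incomplete causes fails to confirm that complete causes screen-off. We show that matters are different when the causes are mutually independent and the incomplete sets are drawn at random. A description has level $t$ if it mentions each cause independently with probability $t$. For effects with finitely many states, we prove that if the average residual dependence is at most $\varepsilon$ throughout some interval of levels, then it is at most $K\varepsilon^\gamma$ at each level $t<1$. Neither $K$ nor $\gamma>0$ depends on the number of causes, their state spaces, or the way they act. The exponent has the best possible order in $1-t$ up to a squared logarithm, and exactly that order for dichotomous causes whose probabilities are bounded away from 0 and 1. One consequence is a no-go theorem that requires neither ordinal invariance nor faithfulness: correlated effects of independent causes retain a definite amount of dependence, on average, at most levels. Another is a bound on the dependence left by the complete cause, when the total influence of the causes is bounded. Examples show that the independence assumption, the interval, and the restriction to $t<1$ cannot simply be dropped.

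1. *Introduction*
2. *Levels of Completeness and the Independence Condition*
3. *A Stickiness Theorem and a No-Go Corollary*
4. *Small Sets, Large Sets, and the Complete Cause*
5. *Examples Showing the Limits of Theorem 1*
6. *Incomplete Causes and Evidence*

*Appendix*

---

## 1 Introduction

An epidemiologist is studying stroke and kidney disease. The two are correlated, but she finds that the correlation disappears among patients in the same blood pressure category. She knows that blood pressure is an incomplete cause. Thousands of genes also bear on the two diseases, and she cannot afford to read them all. So she reads randomly chosen panels containing between five and ten per cent of the loci. She finds that blood pressure, together with such a panel, leaves almost no dependence between the diseases. Has she learned anything about what would happen if she could read ninety-nine per cent of the loci, or all of them?

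The question matters because the principle that causes screen-off their effects, which descends from Reichenbach ([1956]) and is built into the causal Markov condition (Spirtes *et al.* [2000]), concerns complete sets of causes. Our experience is of incomplete ones. The simplest bridge between the two would be this:

> *Stickiness (S)*: If a set of causes screens-off two effects, so does every larger set.

Sober and Steel ([2013]) show that S is false. They also refute the suggestion that residual dependence, measured by conditional mutual information, declines steadily as causes are added. Their main result goes further. Under conditions of non-degeneracy, weak influence, and ordinal invariance (roughly, that changes in the causes move the two effects in a consistent relative direction), a composite cause screens-off only if its components do not. They conclude that an incomplete cause that screens-off provides no evidence for the principle.

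This leaves two questions. What can be said when nothing like ordinal invariance is known to hold? And is there any finding about incomplete causes that does constrain nearly complete ones? We address both by making precise, and proving for independent causes, the following replacement for S:

> *Random stickiness (RS)*: If randomly chosen sets of causes nearly screen-off throughout some range of levels of completeness, then they nearly screen-off at each level short of completeness, with an accuracy that does not depend on how many causes there are.

Applied from small sets to large ones, RS answers the epidemiologist. Applied from large sets to small ones, it yields a no-go theorem.

## 2 Levels of Completeness and the Independence Condition

Let $E_1$, $E_2$, and $Z$ be variables with finitely many states. Write $W=(E_1,E_2,Z)$, and let $N$ be the product of their numbers of states. The variable $Z$ is mentioned in every description we consider. It may be a common cause of $E_1$ and $E_2$, as blood pressure is in our example, or an intermediate link between them, or a constant. We call $E_1$ and $E_2$ 'effects' in each case.

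The further causes $C_1,\dots,C_n$ may take values in any measurable spaces. For $S\subseteq\{1,\dots,n\}$, let $C_S$ be the conjunction of the causes indexed by $S$. Following Sober and Steel, we measure the failure of $(Z,C_S)$ to screen-off by the conditional mutual information

$$D_S=I(E_1;E_2\mid Z,C_S).$$

Logarithms are natural. The number $D_S$ lies between $0$ and $\log N$, and it vanishes exactly when screening-off obtains.

A *description of level $t$* is a random set $S$ that includes each index independently with probability $t$. It is chosen independently of the causes and effects. The *residual dependence at level $t$* is the average of $D_S$:

$$D(t)=\sum_S t^{|S|}(1-t)^{n-|S|}D_S .$$

Thus $D(0)$ is the dependence left by $Z$ alone, and $D(1)$ is the dependence left when all the listed causes are added. Since no $D_S$ is negative, a small value of $D(t)$ means that most descriptions of level $t$ nearly screen-off.

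Our main assumption is the following.

> *Independence (IND)*: $C_1,\dots,C_n$ are mutually independent.

This is the usual assumption about exogenous causes, and it holds for loci in linkage equilibrium in a randomly mating population. It places no restriction on how $W$ depends on the causes. In particular, $Z$ may be correlated with all of them. We assume neither ordinal invariance nor faithfulness, and we do not assume that $D(1)=0$.

The difficulty in RS lies in its last clause. Comparing the weights in the definition of $D$ shows that $D(t)\le (t/s)^nD(s)$ when $0<s<t$. That is useless when there are thousands of causes. Sets containing ninety-nine per cent of them contribute only an exponentially small weight to $D(0.1)$, and it is not evident why they should be constrained by it.

## 3 A Stickiness Theorem and a No-Go Corollary

By the *length* of a set of levels we mean its Lebesgue measure. The proof of our main result, like those of Theorems 2 and 3, is in the Appendix.

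**Theorem 1 (random stickiness)**

Suppose that IND holds, and that $D(s)\le\varepsilon$ for all $s$ in a set of levels of length at least $m$, where $0<m\le1$ and $0<\varepsilon<1$. Then at each level $t=1-\delta$ with $0<\delta\le 1$,

$$D(t)\le 2N\varepsilon^{\gamma},$$

where the exponent can be chosen as follows.

(a) For arbitrary causes, $\gamma=c\,\delta/\log^2(e/\delta)$, where $c>0$ depends only on $m$.

(b) If the causes are dichotomous and each of their states has probability at least $q>0$, then $\gamma=c'\delta$, where $c'>0$ depends only on $m$ and $q$.

In our example, the set of levels is $[0.05,0.1]$ and $t=0.99$. The theorem says that the number of decimal places to which screening-off holds at the high level is at least a fixed fraction of the number to which it holds at the low levels, less a constant. The fraction is the same for ten causes and for ten million.

The proof rests on the fact that screening-off is a *quadratic* condition on conditional probabilities. If we enlarge a description by adding each missing cause with probability $u$, the expected value of the relevant quadratic expression is a polynomial in $u$. Under IND, this polynomial remains bounded when $u$ is a complex number in the unit disc. We use that bound to divide the mean square of the expression into two parts. One part involves many causes at once, and is small because an incomplete description usually omits one of them. The other is governed by an analytic function of controlled growth, and such a function cannot be tiny on an interval and large nearby.

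Theorem 1 does not require $t$ to lie above the levels at which screening-off is found. Reading it contrapositively gives:

**Corollary 1 (no-go without ordinal invariance)**

Suppose that IND holds and that $D(t)\ge\rho>0$ at some level $t<1$. Let $0<m<1$, and let $\gamma$ be the exponent in Theorem 1 for this $t$ and $m$. Then

$$D(s)\ge(\rho/2N)^{1/\gamma}$$

at all levels $s$ outside a set of length at most $m$.

For if the exceptional set were longer, there would be an $\varepsilon<(\rho/2N)^{1/\gamma}$ such that $D\le\varepsilon$ on a set of length at least $m$. Theorem 1 would then give $D(t)<\rho$. □

Take $t=0$ and let $Z$ be constant. The hypothesis is then just that the effects are correlated. Even if the complete cause screens them off, incomplete descriptions must fail to do so at most levels, by an average margin that does not shrink as the causes multiply. Neither this result nor Sober and Steel's entails the other. Theirs permits correlated causes and concerns each component cause. Ours concerns averages, but it permits arbitrary mechanisms and supplies a lower bound on the failure.

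Two extensions of Theorem 1(a) are immediate. First, some causes may be easier to notice than others, so that $C_i$ is included with probability $b_it$, where $0\le b_i\le1$. The bound still holds: apply the theorem to variables that, independently, equal $C_i$ with probability $b_i$ and are blank otherwise.

Second, suppose that the causes are dependent, but that their joint distribution has density at most $A$ with respect to some product distribution. Then $D(t)\le4AN\varepsilon^\gamma$. To see this, draw the causes from the product distribution and accept the draw with probability equal to the density divided by $A$. Generate $W$ as before if the draw is accepted, give it a fixed value otherwise, and append the acceptance indicator to $Z$. The new model satisfies IND, has $2N$ joint states, and has residual dependence $D(t)/A$.

## 4 Small Sets, Large Sets, and the Complete Cause

Random stickiness also has a version whose antecedent involves neither averages nor approximations.

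**Theorem 2a (small sets)**

Suppose that IND holds, and that $(Z,C_S)$ screens-off $E_1$ from $E_2$ whenever $|S|\le k$. There is an absolute constant $c>0$ such that, at each level $t=1-\delta<1$,

$$D(t)\le2N\exp\!\left(-\frac{c\,k\,\delta}{\log^2(e/\delta)}\right).$$

If the causes are dichotomous, whatever their probabilities, then $D(t)\le2N\,t^{(k+1)/4}$.

The number $k$ need not grow with $n$. Exact screening-off by all sets of a fixed size forces approximate screening-off by typical sets that contain nearly all the causes. The corresponding result for large sets is different, since it does involve $n$.

**Theorem 2b (large sets)**

Suppose that IND holds, and that $(Z,C_S)$ screens-off $E_1$ from $E_2$ whenever $S$ omits at most $k$ causes, where $1\le k\le n$. Then

$$D(0)\le2N\exp\!\left(-\frac{k^2}{1200\,n}\right).$$

So for a correlation of fixed strength, there is a set of $O(\sqrt n)$ causes whose omission leaves the effects dependent. The square root cannot be improved, as an example of a kind used by Talagrand ([1996]) shows. Let the causes be fair bits and let $Z$ be constant. Let $E_1$ indicate that their sum exceeds $(n+k)/2$, and let $E_2$ indicate that it is at least $(n-k)/2$. When at most $k$ causes are omitted, the sum is confined to an interval of length $k$. One of the effects is then determined, and screening-off obtains. But for $k=\lfloor\sqrt n\rfloor$ the covariance of the effects, which is $Pr(E_1=1)Pr(E_2=0)$, tends to a positive limit by the central limit theorem.

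We now turn to the level $t=1$, which Theorem 1 excludes. Define the *total influence* of the causes to be

$$\Theta=\sum_{i=1}^n I(W;C_i\mid C_{-i}),$$

where $C_{-i}$ comprises all the causes other than $C_i$. Each term measures how much one cause matters when the rest are held fixed.

**Theorem 3 (the complete cause)**

Under the hypotheses of Theorem 1, suppose that $\Lambda=\log(1/\varepsilon)$ is at least $e$. Then

$$D(1)\le K\,(N+\Theta)\,\frac{(\log\Lambda)^3}{\Lambda},$$

where $K$ depends only on $m$.

Total influence need not grow with the number of causes. Suppose, as in liability models of disease, that $W$ depends on the causes only through an additive score $\sum_i a_i(C_i)$ plus independent standard normal noise. The capacity bound for the Gaussian channel (Cover and Thomas [1991]) shows that the $i$-th term of $\Theta$ is at most half the variance of $a_i(C_i)$. Hence $\Theta$ is at most half the variance of the score, however many causes contribute to it.

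## 5 Examples Showing the Limits of Theorem 1

We describe three constructions. In each, $Z$ is constant and the effects are dichotomous.

**Theorem 4**

(i) For each $n$, there is a model with $n$ independent fair dichotomous causes in which $D(t)=t^n\log2$.

(ii) For each even $n$, there is a model with $n$ causes, any $n/2$ of which are independent, in which $D(t)=Pr(|S|\ge n/2)\log2$, where $S$ has level $t$. There is another with the same causes in which $D(t)=Pr(|S|<n/2)\log 2$.

(iii) For each $0<s<1$, there is a sequence of models with independent fair dichotomous causes in which $D(s)\to0$, while $\liminf D(t)>0$ for every $t\ne s$.

For (i), let the causes be fair bits, let $E_1$ be a further fair bit, and let $E_2=E_1+C_1+\dots+C_n$ modulo 2. The effects are independent if any cause is omitted, and each determines the other if none is.

Here $D\le m^n\log 2$ on $[0,m]$. Letting $n$ grow shows that, for $m<1$ and $t>0$, no exponent in Theorem 1 can exceed $\log t/\log m$. This is of order $\delta$ as $t\to1$. So Theorem 1(b) has the best possible order, and Theorem 1(a) misses it by at most the squared logarithm. The example also shows that no positive exponent is possible at $t=1$. Since it has $\Theta=n\log2$, it shows too that the ratio $\Theta/\Lambda$ in Theorem 3 is the right one, apart from the factor $(\log\Lambda)^3$.

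For (ii), we use Shamir's ([1979]) method of sharing a secret. Take a field with $2^r>n$ elements and a uniformly random polynomial over it of degree less than $n/2$. The causes are its values at $n$ distinct non-zero points. Let $B$ be a fair bit computed from its value at zero. Any $n/2$ causes determine $B$, and any smaller set is independent of $B$. For the first model, let $E_1$ be a further fair bit and let $E_2=E_1+B$ modulo 2. For the second, let $E_1=E_2=B$. Thus, without IND, screening-off can be lost or gained abruptly at level $1/2$.

For (iii), let causes and effects take the values $\pm1$, put $X=n^{-1/2}\sum_iC_i$, and set

$$f=\tfrac14\cos X,\qquad g=\tfrac1{32}\left(e^{s-1}+e^{1-s}\cos2X\right),$$

$$Pr(E_1=a\ \&\ E_2=b\mid C_1,\dots,C_n)=\tfrac14\left[1+(a+b)f+ab\,g\right].$$

These probabilities are positive and sum to one. The covariance of the effects given $C_S$ is $\mathbb E[g\mid C_S]-\mathbb E[f\mid C_S]^2$. If $X_S=n^{-1/2}\sum_{i\in S}C_i$, then

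$$\mathbb E[\cos jX\mid C_S]=\cos(j/\sqrt n)^{\,n-|S|}\cos jX_S .$$

At level $t$, therefore, the covariance converges in distribution to

$$\tfrac1{32}\,e^{t-1}\left[(e^{s-t}-1)+(e^{t-s}-1)\cos2Y\right],$$

where $Y$ is normal with mean zero and variance $t$. This is almost surely zero if and only if $t=s$. Since covariances are bounded, Lemma 1 of the Appendix gives the claim. So screening-off at a single level is not enough. This completes the proof of Theorem 4. □

It is instructive to compare Theorem 1 with earlier work. Geiger and Heckerman ([1993]) show that if every subset of the other variables screens-off two variables exactly, in a strictly positive dichotomous system, then the system divides into two independent parts that separate them. That result draws a conclusion from screening-off by all sets, whereas ours infers screening-off by large sets from screening-off by small ones. Mont+anari ([2008]) shows that a few random observations make most pairs of variables in a large system nearly independent. His result does not concern a designated pair.

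The closest relatives of our argument come from the analysis of Boolean functions. Benjamini *et al.* ([1999]) show that noise sensitivity does not depend on the rate of noise. In our terms, if a single conditional probability is nearly constant at one positive level, it is nearly constant at each level below 1. The reason is that its variance is a power series in $t$ with non-negative coefficients. Theorem 4(iii) shows that screening-off admits no such argument.

De *et al.* ([2022]) apply complex analysis to the power series for the correlation of two functions under noise. That series is the case $S=\emptyset$ of our Lemma 2. The case $t=0$ of Corollary 1 needs only this scalar series, and Theorem 2b is essentially an application to it of the bound of Borwein *et al.* ([1999]) on multiple zeros at 1. Complex analysis is also used to extrapolate from randomly erased data by Moitra and Saks ([2013]).

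The scalar series, however, describes only the *signed average* of the conditional covariance. In Theorem 4(i), that average is zero at every level, although the complete cause leaves the effects perfectly dependent. To prove stickiness we must control the magnitude of the covariance within descriptions. Lemma 3 supplies that control. As far as we know, it and Theorems 1, 2a, and 3 are new.

## 6 Incomplete Causes and Evidence

Nothing here contradicts Sober and Steel's theorems. A particular incomplete cause may screen-off while a more complete one does not. Theorem 4(iii) even strengthens their warning, since typical descriptions at a single level can mislead in this way.

But their sceptical moral does not extend to all findings about incomplete causes. Suppose that the background causes are independent and have bounded total influence. The hypothesis that the complete cause leaves a given positive amount of dependence then makes a prediction about descriptions that are very incomplete. By Theorem 3, it entails a positive lower bound on the residual dependence somewhere between five and ten per cent completeness. The bound can be stated without knowing how many causes there are. A sufficiently accurate finding of screening-off in that range refutes the hypothesis. This inference does not use the causal Markov condition to relate the effects to their causes, and it applies to intermediate links as well as to common causes.

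There remains a real contrast with determinism. A probability of 0 or 1 survives every enlargement of the description. Approximate screening-off, if it holds across a range of levels, survives typical enlargements by independent causes, so long as a fixed fraction of them is left out.

Three limitations should be recorded. The constants in our proof are very conservative, and we make no claim about the sample sizes a practical test would need. We have not determined whether the squared logarithm in Theorem 1(a) is necessary. And we have not located the boundary between the dependent systems for which RS holds and those, like the ones in Theorem 4(ii), for which it fails.

## Appendix: Proofs of Theorems 1–3

We use two groups of standard facts. The first is the Hoeffding decomposition (O'Donnell [2014], Section 8.3). Under IND, the complex square-integrable functions of the causes form an orthogonal sum of subspaces $H_V$, one for each $V\subseteq\{1,\dots,n\}$. Conditional expectation given $C_S$ is the projection onto the sum of the $H_V$ with $V\subseteq S$. We write $\Pi_V$ for the projection onto $H_V$.

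The second concerns a holomorphic function $G$ with values in a complex normed space. The function $\log\|G\|$ is subharmonic (we allow the constant $-\infty$), and so obeys the maximum principle (Ransford [1995]). Also, by Schwarz's lemma, if $\|G(\tau)\|\le K$ for $|\tau|\le r$ and $G$ vanishes to order at least $j$ at zero, then $\|G(\tau)\|\le K(|\tau|/r)^j$ there.

Let $p$ be the conditional distribution of $W$ given $C_S$. For each of the $N$ joint states $(e_1,e_2,z)$, define

$$R_S=\tfrac12\left[p(e_1,e_2,z)\,p(z)-p(e_1,z)\,p(e_2,z)\right],$$

$$Q(t)=\sum_St^{|S|}(1-t)^{n-|S|}\,\mathbb ER_S^2 .$$

We suppress the joint state in the notation. Note that

$$R_S=\tfrac12\left(\mathbb E[f\mid C_S]\,\mathbb E[g\mid C_S]-\mathbb E[f'\mid C_S]\,\mathbb E[g'\mid C_S]\right)\tag{A.1}$$

for four functions $f,g,f',g'$ of the causes that take values in $[0,1]$ and do not depend on $S$.

**Lemma 1**

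For each joint state, $\mathbb ER_S^2\le D_S$. Also, $D_S\le\sum\mathbb E\sqrt{2|R_S|}$, where the sum is over joint states. Consequently,

$$Q(t)\le D(t)\le\sqrt2\sum Q(t)^{1/4}.$$

**Proof**

Let $I_z$ be the mutual information of the effects under $p(\cdot\mid z)$, so that $D_S=\mathbb E\sum_zp(z)I_z$. Pinsker's inequality gives

$$|p(e_1,e_2\mid z)-p(e_1\mid z)p(e_2\mid z)|^2\le I_z/2 .$$

Hence $R_S^2\le p(z)I_z$, which proves the first claim.

For the second, $\sum_zp(z)I_z$ is the sum, over joint states with $a=p(e_1,e_2,z)>0$, of

$$a\log\left(1+\frac{2R_S}{p(e_1,z)p(e_2,z)}\right)\le a\log\left(1+\frac{2|R_S|}{a^2}\right)\le\sqrt{2|R_S|}.$$

Here we used $\log(1+v)\le\sqrt v$. The last claim follows by averaging over $S$ and applying Jensen's inequality. □

**Lemma 2**

For a complex number $u$ with $|u|\le1$, put

$$R_S^u=\sum_{T\subseteq S^c}u^{|T|}(1-u)^{|S^c|-|T|}\,\mathbb E[R_{S\cup T}\mid C_S].$$

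Then $|R_S^u|\le1$ almost surely.

**Proof**

Hold the value of $C_S$ fixed. Take the Hoeffding decompositions $f=\sum_Af_A$ and $g=\sum_Ag_A$ with respect to the remaining causes, so that $A\subseteq S^c$. The expectation of $\mathbb E[f\mid C_{S\cup T}]\,\mathbb E[g\mid C_{S\cup T}]$ over those causes is $\sum_{A\subseteq T}\langle f_A,g_A\rangle$.

The weights of the sets $T\supseteq A$ sum to $u^{|A|}$. So the weighted sum over $T$ is $\sum_Au^{|A|}\langle f_A,g_A\rangle$. By the Cauchy–Schwarz inequality, its modulus is at most $\|f\|_2\|g\|_2\le1$. The same holds for $f'$ and $g'$, and the lemma follows from (A.1). □

**Lemma 3**

There are polynomials $F_{d,w}(\tau)$, for $0\le w\le d\le n$, with values in complex Hilbert spaces, such that

$$Q(t)=\sum_{d,w}t^d(1-t)^w\,\|F_{d,w}(t)\|^2\qquad(0\le t\le1),\tag{A.2}$$

and such that, whenever $0<s<1$ and the complex number $\tau$ satisfies $|\tau-s|\le1-s$,

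$$\sum_{d,w}s^d\left(\frac{|1-\tau|^2}{1-s}\right)^{w}\|F_{d,w}(\tau)\|^2\le1.\tag{A.3}$$

If $R_S=0$ for all $|S|\le k$, then for $d\le k$ the polynomial $F_{d,w}$ vanishes to order at least $k+1-d$ at zero.

**Proof**

For each $V$, let $r_V$ be the $H_V$-valued polynomial in the variables $(\sigma_i)_{i\notin V}$, of degree at most one in each, whose value at the indicator vector of $T\subseteq V^c$ is $\Pi_VR_{V\cup T}$. For $U\subseteq V^c$, let $\partial_Ur_V(\tau)$ be the result of differentiating it once in each variable indexed by $U$ and then setting all variables equal to $\tau$. Define $F_{d,w}(\tau)$ to be the orthogonal direct sum of the vectors $\partial_Ur_V(\tau)$ over disjoint $U,V$ with $|U|=w$ and $|U|+|V|=d$.

Let $\xi_i$ indicate that $i\in S$. We have $\mathbb E[R_{S\cup T}\mid C_S]=\sum_{V\subseteq S}\Pi_VR_{S\cup T}$. Since $r_V$ is affine in each variable, it follows that

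$$R_S^u=\sum_{V\subseteq S}r_V(\sigma),\qquad\sigma_i=u+(1-u)\xi_i .$$

The summands are orthogonal.

Now let $S$ have level $s$, and put $\tau=s+(1-s)u$. Then $\sigma_i=\tau+(1-u)(\xi_i-s)$, and Taylor's formula gives

$$r_V(\sigma)=\sum_{U\subseteq V^c}\partial_Ur_V(\tau)\,(1-u)^{|U|}\prod_{i\in U}(\xi_i-s).$$

The products on the right are orthogonal, with mean squares $(s(1-s))^{|U|}$. They are independent of the event $V\subseteq S$, which has probability $s^{|V|}$. Since $1-u=(1-\tau)/(1-s)$, the mean of $|R_S^u|^2$ is exactly the left side of (A.3).

The condition $|\tau-s|\le1-s$ says that $|u|\le1$, so (A.3) follows from Lemma 2. Taking $u=0$ gives (A.2), which extends to the endpoints by continuity.

Finally, if $R_S=0$ for all $|S|\le k$, then $r_V$ vanishes at all indicator vectors of sets with at most $k-|V|$ elements. By inclusion–exclusion, all its monomials have degree greater than $k-|V|$. Differentiation lowers their degree by $|U|$, which proves the last claim. □

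The next lemma is a form of the classical two-constants theorem.

**Lemma 4**

Let $h\le0$ be subharmonic on the right half-plane. Suppose that $h\le-A$, where $A\ge0$, on a compact set $J\subset(0,1]$ of length at least $\lambda$. Then

$$h(x_0)\le-A\lambda^2x_0/3\qquad(0<x_0\le1).$$

**Proof**

Put

$$\psi(\omega)=\int_J\log\left|\frac{\omega+x}{\omega-x}\right|dx .$$

This function is continuous on the closed half-plane and harmonic off $J$ in its interior. It vanishes on the imaginary axis and at infinity. The integrand is at most $\log(1+2/|x-\operatorname{Re}\omega|)$, so

$$\psi\le2\int_0^{1/2}\log(1+2/x)\,dx<3 .$$

Thus $h+A\psi/3$ is upper semicontinuous, subharmonic off $J$, and non-positive on $J$. Its upper limits on the imaginary axis and at infinity are non-positive. By the maximum principle it is non-positive everywhere.

At $\omega=x_0$, the integrand is at least $2\min(x/x_0,\,x_0/x)\ge2x_0x$. Hence $\psi(x_0)\ge x_0\lambda^2$, which proves the lemma. □

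### Proof of Theorem 1(a)

We show that if $Q\le\varepsilon$ on a set $J$ of length at least $m$, then for $t=1-\delta$,

$$Q(t)\le2\,\varepsilon^{\,a\delta/(8\log^2(e/\delta))},\qquad\text{where }a=\frac{\lambda^2}{108},\quad\lambda=\frac{m^2}{32}.\tag{A.4}$$

By Lemma 1, this proves the theorem with $c=a/32$.

Since $Q$ is continuous, we may take $J$ to be closed. Replace it by its intersection with $[m/4,\,1-m/4]$, which has length at least $m/2$. Put

$$\Lambda=\log(1/\varepsilon),\qquad L=2\log(e/\delta)\ge2,\qquad M=a\Lambda/L^2 .$$

Call a pair $(d,w)$ *low* if $d\le M$ and $w\le\delta M$. Let $G(\tau)$ be the orthogonal direct sum of the vectors $(1-\tau)^{w/2}F_{d,w}(\tau)$ over low pairs. With the principal square root, $G$ is holomorphic in the unit disc.

*Step 1: the pairs that are not low.* Apply (A.3) with $\tau=t$ and $s=1-\delta/2$. This gives

$$\sum_{d,w}(1-\delta/2)^d(2\delta)^w\|F_{d,w}(t)\|^2\le1 .$$

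Since $t\le(1-\delta/2)^2$, each term of (A.2) is at most $(1-\delta/2)^d2^{-w}$ times the corresponding term here. If the pair is not low, this factor is at most $e^{-\delta M/2}$. Therefore

$$Q(t)\le\|G(t)\|^2+e^{-\delta M/2}.\tag{A.5}$$

*Step 2: the growth of $G$.* The map $\chi=(1-\tau)/(1+\tau)$ takes the unit disc onto the right half-plane. We work in the sector

$$|\arg\chi|<\frac\pi2\left(1-\frac1L\right).$$

Each point of this sector has real part at least $1/L$ times its modulus, because $\sin(\pi/2L)\ge1/L$. For $\chi$ in the sector, define $s\in(0,1)$ by

$$\frac1{1-s}=2\operatorname{Re}\frac1{1-\tau}=1+\operatorname{Re}\frac1\chi .$$

The first equality is equivalent to $|\tau-s|=1-s$. Moreover,

$$\frac1s=1+\frac{|\chi|^2}{\operatorname{Re}\chi}\le\exp(L^2\operatorname{Re}\chi),\qquad\frac{|1-\tau|}{1-s}=\frac{2\operatorname{Re}(1+1/\chi)}{|1+1/\chi|}\ge\frac1L .$$

The last inequality holds because $1+1/\chi$ also lies in the sector. Restricting (A.3) to low pairs now gives

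$$\|G(\tau)\|^2\le\exp(ML^2\operatorname{Re}\chi)\,L^{\delta M}.$$

It follows that

$$h=\log\|G(\tau)\|^2-a\Lambda\operatorname{Re}\chi-\delta M\log L$$

is subharmonic and non-positive on the sector.

*Step 3: passing from $J$ to $t$.* For $\tau\in J$, (A.2) gives $(m/4)^M\|G(\tau)\|^2\le e^{-\Lambda}$. At these points, our choice of $a$ ensures that

$$h\le-\Lambda+M\log(4/m)\le-\Lambda/2 .$$

The map $\omega=\chi^{1+1/(L-1)}$ takes the sector conformally onto the right half-plane. For $\tau\in[m/4,\,1-m/4]$, we have $m/8\le\chi\le1$, $|d\chi/d\tau|\ge1/2$, and $d\omega/d\chi\ge\chi$. So the image of $J$ is a compact subset of $(0,1]$ of length at least $m^2/32=\lambda$.

The level $t$ corresponds to $\chi_0=\delta/(2-\delta)$, which lies in $[\delta/2,\delta]$. Since $L-1\ge\log(2/\delta)$, its image $\omega_0$ satisfies $1\ge\omega_0\ge\chi_0/e\ge\delta/6$. By Lemma 4, $h\le-\lambda^2\delta\Lambda/36=-3a\delta\Lambda$ at this point. Hence

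$$\log\|G(t)\|^2\le-3a\delta\Lambda+a\delta\Lambda+a\delta\Lambda\,\frac{\log L}{L^2}\le-a\delta\Lambda .$$

Substituting in (A.5) yields $Q(t)\le2\exp(-a\delta\Lambda/(2L^2))$, which is (A.4). □

### Proof of Theorem 1(b)

By (A.4), there is a $c_1>0$, depending only on $m$, such that

$$Q(s)\le\varepsilon_1:=\min(1,2\varepsilon^{c_1})\qquad(0\le s\le\tfrac12).$$

With Lemma 1, this deals with $t\le1/2$.

We first record two facts that hold for any $0<t<1$ and any non-constant dichotomous causes. Let $x_i$ be $C_i$ standardized to have mean zero and variance one. Then $x_i^2=1+\beta_ix_i$ for a constant $\beta_i$. Since $H_V$ is spanned by $\prod_{i\in V}x_i$, we may regard $r_V$ as scalar-valued. Let $S$ have level $t$, and put $y_i=\xi_ix_i$.

Write the four functions in (A.1) as multilinear polynomials in the $x_i$, and form the polynomial $\Phi=\tfrac12(fg-f'g')$ without reducing squares. Since $\mathbb E[f\mid C_S]=f(y)$, we have $R_S=\Phi(y)$. Also, $\xi_i=y_i^2-\beta_iy_i$. It follows that

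$$\Phi(y)=\sum_V\Big(\prod_{i\in V}y_i\Big)\,r_V\big((y_i^2-\beta_iy_i)_{i\notin V}\big).\tag{A.6}$$

This is an identity of polynomials. For both sides have degree at most two in each variable, and they agree on a grid with three values in each coordinate.

Next, if $\hat f(V)$ are the coefficients of $f$ and $\zeta$ is complex, then $\mathbb E|f(\zeta y)|^2=\sum_V(|\zeta|^2t)^{|V|}\hat f(V)^2$. The same holds for $g,f',g'$. So the Cauchy–Schwarz inequality gives

$$\mathbb E|\Phi(\zeta y)|\le1\qquad(|\zeta|\sqrt t\le1).\tag{A.7}$$

Now suppose that $t>1/2$ and that every state of every cause has probability at least $q$. If the two probabilities for $C_i$ are $p_i$ and $1-p_i$, then

$$1+\beta_i^2=\frac1{p_i}+\frac1{1-p_i}-3\le\frac1q .$$

Let $0\le v\le q/8$, and put $\zeta=v/\sqrt t\le1$. Then

$$(\zeta y_i)^2-\beta_i\zeta y_i=v^2+\eta_i,\qquad\eta_i=\zeta^2(\xi_i-t)+(\zeta^2-\zeta)\beta_iy_i .$$

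Both $\eta_i$ and $\zeta y_i$ have mean zero and variance at most $\zeta^2/q$. By (A.6) and Taylor's formula,

$$\Phi(\zeta y)=\sum_{U\cap V=\emptyset}\partial_Ur_V(v^2)\prod_{i\in V}(\zeta y_i)\prod_{i\in U}\eta_i .$$

Terms with different sets $U\cup V$ are orthogonal, and a set of size $d$ can be divided into $U$ and $V$ in $2^d$ ways. Since $2\zeta^2/q\le4v^2/q\le v/2$, we obtain

$$\mathbb E\,\Phi(\zeta y)^2\le\sum_{d,w}(v/2)^d\,\|F_{d,w}(v^2)\|^2 .$$

Equation (A.2), and inequality (A.3) with $\tau=v^2$ and $s=(1+v^2)/2$, give respectively

$$\sum_{d,w}(v^2/2)^d\|F_{d,w}(v^2)\|^2\le Q(v^2)\le\varepsilon_1,\qquad\sum_{d,w}2^{-d}\|F_{d,w}(v^2)\|^2\le1 .$$

By the Cauchy–Schwarz inequality, $\mathbb E\,\Phi(\zeta y)^2\le\varepsilon_1^{1/2}$.

The function $v\mapsto\log\mathbb E|\Phi(vy/\sqrt t)|$ is therefore at most $\tfrac14\log\varepsilon_1$ on $[0,q/8]$. It is subharmonic on the unit disc, and non-positive there by (A.7). Under $\omega=(1-v)/(1+v)$, the interval $[0,q/8]$ becomes a compact subinterval of $(0,1]$ of length at least $q/8$. The point $v=\sqrt t$ becomes a point of $[\delta/4,1]$. Lemma 4 gives

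$$Q(t)\le\mathbb E|\Phi(y)|\le\varepsilon_1^{\,q^2\delta/3072}\le2\,\varepsilon^{\,c_1q^2\delta/3072}.$$

The result follows from Lemma 1. □

### Proof of Theorem 2a

The hypothesis says that $R_S=0$ whenever $|S|\le k$. Let $F_d$ be the direct sum of the $F_{d,w}$ over $w$. Taking $s=1/4$ in (A.3) shows that $\|F_d(\tau)\|^2\le12^d$ for $|\tau|\le1/2$. By Lemma 3 and Schwarz's lemma, for $0\le s\le1/24$,

$$Q(s)\le\sum_{d\le k}2^{-d}\,144^{-(k+1-d)}+\sum_{d>k}2^{-d}\le2^{1-k}.$$

For $k\ge2$, apply (A.4) with $m=1/24$ and $\varepsilon=2^{-k/2}$, and then Lemma 1. For $k\le1$ the first claim follows from $D(t)\le\log N$, provided that $c\le\log2$.

Suppose now that the causes are dichotomous. Discard any that are almost surely constant. Every monomial of $r_V$ has degree greater than $k-|V|$, so by (A.6) every monomial of $\Phi$ has degree greater than $k$. For $0<t<1$, Schwarz's lemma and (A.7) give $\mathbb E|\Phi(y)|\le t^{(k+1)/2}$. The second claim follows from Lemma 1 and Jensen's inequality. At $t=0$ it is immediate. □

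### Proof of Theorem 2b

Let $\phi(u)=R_\emptyset^u$. By Lemma 2, $|\phi|\le1$ on the unit disc, and $\phi(0)=R_\emptyset$. Put $\theta=k/2n$. For $1-\theta\le u\le1$, a description of level $u$ omits at most $k/2$ causes on average. By Chernoff's bound, it omits more than $k$ with probability at most $e^{-k/6}$. All other descriptions have $R_S=0$, so $|\phi(u)|\le e^{-k/6}$ on this interval.

The map

$$\omega=\frac{\theta}{2(2-\theta)}\cdot\frac{1+u}{1-u}$$

takes the disc onto the right half-plane. It takes $[1-\theta,1)$ onto $[1/2,\infty)$, and it takes $0$ to a point of $[k/8n,1]$. Lemma 4, with $J=[1/2,1]$, gives $|R_\emptyset|\le\exp(-k^2/(576n))$. Now apply Lemma 1. □

### Proof of Theorem 3

For any $S$, the chain rule for mutual information gives

$$D(1)\le I(E_1;E_2,C_{S^c}\mid Z,C_S)\le D_S+I(W;C_{S^c}\mid C_S).$$

The last term is a sum, over $i\notin S$, of terms $I(W;C_i\mid C_A)$ with $i\notin A$. By IND,

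$$I(W;C_i\mid C_A)=I(W,C_A;C_i)\le I(W,C_{-i};C_i)=I(W;C_i\mid C_{-i}).$$

Averaging over descriptions of level $1-\delta$ therefore gives

$$D(1)\le D(1-\delta)+\delta\,\Theta .$$

Let $c$ be the constant in Theorem 1(a). Put $\ell=\log\Lambda\ge1$ and $\delta=\max(1,4/c)\,\ell^3/\Lambda$. If $\delta>1$, the result follows from $D(1)\le\log N\le N\delta$. Otherwise $\log(e/\delta)\le1+\ell\le2\ell$, so the exponent in Theorem 1(a) satisfies $\gamma\Lambda\ge\ell$. Hence $D(1-\delta)\le2N/\Lambda$, and $D(1)\le2N/\Lambda+\delta\Theta$, as required. □
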